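# Storage, Precision and the Determinant in the Iterative Solution of Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive ellipsoid preconditioner of Monteiro, O'Neal and Nemirovski solves $Ax=b$, where $A\succeq I$, while storing on the order of $\log\det A$ vectors. In exact arithmetic the conjugate gradient method meets the same iteration bound with a few vectors. We ask how much storage is needed in inexact arithmetic. We consider methods that hold $m$ vectors, initially random, and form new ones only by linear combination and multiplication by $A$. Vector operations suffer worst-case relative errors $e^{-p}$, and scalar computation is free.

For matrices of order $n\ge D$ with $\log\det A\le D$ and $\|A\|\le e^{\ell}$, we prove that the logarithm of the worst-case number of products is $\Omega(H)-O(1)$, where $H=\min\{\sqrt{D/(mp)},\,\ell\}$. A multilevel algorithm matches this exponent up to logarithmic factors, provided that $p\ge C(\ell+\log n)$ and $C(1+H)\log\ell\le m\le n$. Suppose in particular that $m$, $p$ and $\ell$ are positive powers of $D$, with $p$ a higher power than $\ell$ and $\log n\le\ell$. Then polynomially many products suffice if $mp\ge D^{1+\varepsilon}$, and do not suffice if $mp\le D^{1-\varepsilon}$.

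**Keywords:** Limited memory, inexact matrix-vector products, determinant, adaptive preconditioning, block Krylov methods, lower bounds.

**AMS subject classifications:** 65F10, 65G50, 65Y20, 68Q17.

## 1 Introduction

We study the system $Ax=b$, where $A\succeq I$ is a symmetric $n\times n$ matrix available only through matrix-vector products. An iterative method for this problem spends three resources: products, stored vectors and digits. The conjugate gradient (CG) method uses very little of the second. On ill-conditioned systems it can need a great deal of the other two.

Monteiro, O'Neal and Nemirovski [11] proposed to improve CG by building a preconditioner during the iteration, with rank-one updates taken from the ellipsoid method. Their algorithm needs $O(\log\det A+\sqrt n\log\epsilon^{-1})$ steps, and in factored form its preconditioner occupies $O(\log\det A)$ vectors. The analysis assumes exact arithmetic, where these vectors are unnecessary. Indeed, at most $\log_2\det A$ eigenvalues exceed 2, and the polynomial
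$$(1-\lambda/2)^j\prod_{\lambda_i>2}(1-\lambda/\lambda_i)$$
shows that plain CG needs only $O(\log\det A+\log\epsilon^{-1})$ iterations (see [2]). The preconditioner is meant to help in finite precision, as the closing section of [11] explains. This suggests our question: *in inexact arithmetic, how many vectors must a method store if its iteration count is to be governed by $\log\det A$?*

We answer it for methods that work with $m$ stored vectors through linear combinations, inner products and products with $A$, each subject to an adversarial relative error $e^{-p}$. Let $\mathcal T$ be the number of products needed when $\log\det A\le D$ and $\|A\|\le e^\ell$, and put $H=\min\{\sqrt{D/(mp)},\ell\}$. We prove that
$$cH-6\ \le\ \log_2(\mathcal T+1)\ \le\ C(1+H)\log\ell\,\log(mp).$$
The lower bound assumes $n\ge D$. The upper bound assumes $p\ge C(\ell+\log n)$ and $C(1+H)\log\ell\le m\le n$.

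Thus $\log\det A$ measures the required *product* of storage and precision. At polylogarithmic precision, no method of this kind with a polynomial iteration count can store much less than the algorithm of [11]. At higher precision it can store proportionally less. Deflation does not explain this saving, since removing $m$ eigenvalues subtracts at most $m\ell$ from $\log\det A$, whereas our algorithm in effect divides it by $m$.

The work closest to our lower bound is that of Greenbaum [7] and of Musco, Musco and Sidford [12]. Greenbaum bounds the error of finite-precision CG by polynomials that are small on short intervals around the eigenvalues. The authors of [12] construct spectra for which such polynomials must have high degree, and they point out that this is not a lower bound for algorithms. Our Lemma 3.1 is a version of their estimate. The new step is a resisting oracle, in the sense of [13], that imposes the estimate on every method with $m$ vectors at the cost of a factor $O(m)$ in $\log\det A$. The precision needed by CG itself is discussed in [1, 17]. Lower bounds for exact products appear in [5], and memory lower bounds for nonsmooth convex problems in [10, 18]. Solvers that apply exact arithmetic to the entries of $A$, such as [8], lie outside our model.

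The work closest to our upper bound is that of Peng and Vempala [15], who observed that a random block reduces the word length needed by a Krylov method. Their analysis and its refinements [14, 4] lead to about $(n/m)\log(\kappa/\mathrm{gap})$ digits, where $\kappa$ is the condition number and "gap" is the smallest eigenvalue separation. See also [16] for the role of clusters. Our bound involves no gaps, depends on $\log\det A$ in place of $n\log\kappa$, and continues below the precision at which a single block solve fails. Recursion over spectral scales and over shifted matrices are known devices; see for example [9, 6].

Section 2 defines the model and states the results. Section 3 proves the lower bound, and Section 4 develops the multilevel algorithm. Section 5 discusses what remains open.

### 1.1 Terminology and Notation

We write $x_*=A^{-1}b$ and $\Phi_A(x)=\frac12(x-x_*)^TA(x-x_*)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Logarithms are natural unless a base is shown. Eigenvalues are counted with multiplicity. Polynomials have real coefficients, and the unit disc is $\{\xi\in\mathbb C:|\xi|\le1\}$. Throughout, $m\ge1$ and $p\ge10$ are integers, $\ell\ge2$, $D>0$, and
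$$u:=e^{-p}.$$

## 2 Methods with Limited Storage and Precision

This section has two subsections. The first describes the methods we consider, and the second states our bounds.

### 2.1 The Model

**Definition 1** An *$m$-vector method* has a read-only copy of $b$ and $m$ registers in $\mathbb R^n$. Together these are the *stored vectors*. The registers initially hold independent standard Gaussian vectors. The method may perform the following operations on stored vectors.

- V1. Overwrite a register by $\sum_i c_iz_i$, with an error of norm at most $u\sum_i|c_i|\|z_i\|$.
- V2. Overwrite a register by $Az$, with an error of norm at most $u\|A\|\|z\|$.
- V3. Obtain $z^Tz'$, with an error of at most $u\|z\|\|z'\|$.

The errors are chosen by an adversary who sees the whole computation so far. Scalar computation and scalar storage are exact, unrestricted and possibly randomized. The output is one of the registers.

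This class contains CG, its restarted and reorthogonalized variants, block methods with a Gaussian starting block, and the algorithms of [11] in factored form started from $x_0=0$. It excludes methods that read the entries of $A$ or introduce further vectors during the run.

Let $\mathcal A(n,D,\ell)$ be the set of symmetric $n\times n$ matrices with $I\preceq A\preceq e^\ell I$ and $\log\det A\le D$. Let $\mathcal T=\mathcal T(m,p,n,D,\ell)$ be the least $T$ for which some $m$-vector method, using V2 at most $T$ times, achieves
$$\Phi_A(x)\le\Phi_A(0)/100$$
with probability at least $3/4$, for every $A\in\mathcal A(n,D,\ell)$, every $b$ and every adversary. The method may depend on the five parameters.

### 2.2 Statement of the Results

**Theorem 2.1** *If $n\ge D$, then*
$$\log_2(\mathcal T+1)\ \ge\ \min\left\{\sqrt{\frac{D}{40mp}},\ \frac{\ell}{20}\right\}-6 .$$
*This holds even if V1 and V3 are exact and the error in V2 is at most $u\|Az\|$.*

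For example, take $\ell=\log^2D$ and $p=O(\log^2 D)$. A number of products polynomial in $D$ then requires $m=\Omega(D/\log^4D)$.

**Theorem 2.2** *There is an absolute constant $C$ with the following property. Assume that $m\le n$ and $p\ge C(\ell+\log n)$, and define $h$ in either of two ways:*

*(a) $h=(1+H)\log\ell$, where $H=\min\{\sqrt{D/(mp)},\ell\}$;*

*(b) $h=1+\log\ell/\log\Delta$, where $\Delta\ge2$ is an integer such that $p\ge C\Delta(\ell+\log n)$ and $mp\ge C\Delta^2D$.*

*If $m\ge Ch$, then $\mathcal T\le(mp)^{Ch}$. Moreover, the method that attains this bound achieves $\Phi_A(x)\le e^{-p}\Phi_A(0)$ with probability at least $3/4$.*

The two theorems locate the boundary of polynomial complexity.

**Corollary 2.3** *Fix $0<\alpha<1$ and $0<\gamma<\beta$. Let $m=\lceil D^\alpha\rceil$, $p=\lceil D^\beta\rceil$, $\ell=D^\gamma$ and $D\le n\le e^\ell$, and let $D\to\infty$.*

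*(a) If $\alpha+\beta>1$, then $\mathcal T\le D^{O(1)}$.*

*(b) If $\alpha+\beta<1$, then $\mathcal T\ge\exp(\Omega(D^\chi))$, where $\chi=\min\{\gamma,(1-\alpha-\beta)/2\}$. If in addition $\alpha>\chi$, then $\mathcal T\le\exp(O(D^\chi\log^2D))$.*

**Proof:** For (a), apply Theorem 2.2(b) with $\Delta=\lceil D^\varepsilon\rceil$, where $0<\varepsilon<\min\{\beta-\gamma,(\alpha+\beta-1)/2\}$. Then $h=O(1)$. For (b), we have $H=\Theta(D^\chi)$, and we apply Theorems 2.1 and 2.2(a). ∎

## 3 The Lower Bound

In this section we prove Theorem 2.1. Subsection 3.1 constructs a measure, carried by short intervals, against which no residual polynomial of low degree is small. Subsection 3.2 shows that errors in the products can make a finite matrix behave like this measure. We set
$$h=\left\lfloor\min\left\{\sqrt{D/(40mp)},\ \ell/20\right\}\right\rfloor$$
and assume $h\ge5$, since the theorem is trivial otherwise.

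### 3.1 Polynomials on Short Intervals

For $1\le j\le h$, let $\tau_j=e^{20(j-1)}$ and $w_j=2^{-j}/(1-2^{-h})$. For each pair $a=(j,i)$ with $1\le i\le p$, define
$$\lambda_a=\tau_j(1+i/p),\qquad \omega_a=w_j/p,$$
and let $\pi_a$ be the uniform probability measure on $[\lambda_a-u\tau_j,\lambda_a+u\tau_j]$. Then $\omega=\sum_a\omega_a\pi_a$ is a probability measure. The following estimate is a form of [12, Theorem 3]. We prove it because we need the measure explicitly.

**Lemma 3.1** *If $q$ is a polynomial of degree at most $N$ with $q(0)=1$, then*
$$\int|q|\,d\omega\ge\exp(-14N2^{-h}).$$

**Proof:** Let $\nu$ be the uniform probability measure on the union of the disjoint intervals $[1+i/p-u,\,1+i/p+u]$, $1\le i\le p$. Its support lies in $[1,3]$. For $y>0$ put $U(y)=\int\log|1-\xi/y|\,d\nu(\xi)$. Pointwise bounds on the integrand give
$$U(y)\ge\log\frac1{2y}\quad(y\le1/2),\qquad U(y)\ge-\frac6y\quad(y\ge6).\tag{1}$$

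The mass of $[y-t,y+t]$ under $\nu$ is at most $t/(pu)$. It is also at most $2t+2/p$, because $[y-t,y+t]$ meets at most $2tp+2$ of the intervals. Hence for $y\le6$,
$$U(y)\ge-\log6-\int_0^1\nu([y-t,y+t])\frac{dt}t\ge-\log6-\frac1p-2-\frac2p\log\frac1u\ge-6 .$$
Together with (1), this gives $U\ge-6$ everywhere.

We claim that, for every $z>0$,
$$W(z):=\int\log|1-\lambda/z|\,d\omega(\lambda)=\sum_{i=1}^h w_iU(z/\tau_i)\ \ge\ -7w_h.\tag{2}$$
If $z<e^{-5}$, every term is nonnegative by (1). Otherwise let $j$ be the largest index with $z\ge e^{-5}\tau_j$. By (1), the terms with $i>j$ are nonnegative, and those with $i<j$ add up to at least
$$-6w_j\sum_{t\ge1}2^te^{5-20t}\ge-w_j.$$
This proves (2) if $j=h$. If $j<h$, there are two cases.

- If $z\le6\tau_j$, then $U(z/\tau_{j+1})\ge20-\log12>14$, so $W(z)\ge w_j(-1-6+7)=0$.
- If $z>6\tau_j$, then $U(z/\tau_j)\ge-1$ and $U(z/\tau_{j+1})\ge5-\log2>4$, so $W(z)\ge w_j(-1-1+2)=0$.

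Finally, factor $q(\lambda)=\prod_i(1-\lambda/z_i)$ over $\mathbb C$. For $\lambda>0$ we have $|1-\lambda/z_i|\ge|1-\lambda/|z_i||$. Therefore $\int\log|q|\,d\omega\ge-7Nw_h\ge-14N2^{-h}$, and Jensen's inequality completes the proof. ∎

### 3.2 Reusing Forgotten Directions

Let $A$ have each $\lambda_a$ as an eigenvalue, with an eigenspace $E_a$ of dimension $2m+2$, and let its other eigenvalues equal 1. This is possible because $(2m+2)ph\le D\le n$. We have $\|A\|\le e^{20h}\le e^\ell$ and
$$\log\det A\le4mp\sum_{j=1}^h\big(20(j-1)+1\big)\le40mph^2\le D .$$
Thus $A\in\mathcal A(n,D,\ell)$.

Write $z_a$ for the projection of a vector $z$ onto $E_a$. Choose $b=\sum_ab_a$ with $\|b_a\|^2=\lambda_a\omega_a$, so that $2\Phi_A(0)=1$. Let $g_1,\dots,g_m$ be the initial contents of the registers.

We want $A$ to act on $E_a$ like multiplication by $\lambda$ on the infinite-dimensional space $L^2(\pi_a;E_a)$. Each product may require a new orthogonal direction. That direction need only be orthogonal to the vectors currently stored, so directions that the method has forgotten can be used again.

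**Lemma 3.2** *The adversary can perform V1 and V3 exactly, and V2 with error at most $u\|Az\|$, so that the following holds. After $T$ products, each stored vector $z$ is associated with polynomials $f_0^z,\dots,f_m^z$ of degree at most $T$ such that the functions*
$$\tilde z_a(\lambda)=f_0^z(\lambda)\,b_a+\sum_{i=1}^mf_i^z(\lambda)\,(g_i)_a$$
*satisfy*
$$z_a^Tz'_a=\int\tilde z_a(\lambda)^T\tilde z'_a(\lambda)\,d\pi_a(\lambda)\tag{3}$$
*for all $a$ and all stored $z,z'$.*

**Proof:** Initially the polynomials are constants, chosen so that $\tilde z_a\equiv z_a$. A linear combination preserves (3) if we take the same combination of the polynomials.

Suppose that the product $Az$ is requested. Give the result $y$ the polynomials $\lambda f_i^z(\lambda)$, so that $\tilde y_a=\lambda\tilde z_a$. By (3), the assignment $\tilde z'_a\mapsto z'_a$, for stored $z'$, defines a linear isometry $\mathcal U_a$ from a subspace of $L^2(\pi_a;E_a)$ into $E_a$. This subspace has dimension at most $m+1$. Since $\dim E_a\ge m+2$, the isometry extends to the span of the subspace and $\tilde y_a$.

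Define $y_a=\mathcal U_a\tilde y_a$, and let $y$ agree with $Az$ on the eigenspace of the eigenvalue 1. Then (3) continues to hold, and
$$\|y_a-\lambda_az_a\|=\|(\lambda-\lambda_a)\tilde z_a\|_{L^2(\pi_a)}\le u\lambda_a\|z_a\| .$$
Summing the squares gives $\|y-Az\|\le u\|Az\|$. ∎

**Proof of Theorem 2.1:** Let $\rho_a$ be the distance from $b_a/\|b_a\|$ to the span of $(g_1)_a,\dots,(g_m)_a$. Then $\rho_a^2$ has the beta distribution with parameters $(m+2)/2$ and $m/2$, so $\mathbb E\rho_a^{-2}=2$. By Markov's inequality, with probability at least $3/4$,
$$\sum_a\omega_a\rho_a^{-2}\le8.\tag{4}$$

Assume (4), and let $x$ be the output after $T$ products against the adversary of Lemma 3.2, where $T+1\le2^{h-5}$. Put $e_a(\lambda)=1-\lambda_af_0^x(\lambda)$. Applying (3) to $x$ and $b$, we obtain
$$2\Phi_A(x)\ge\sum_a\frac{\|b_a-\lambda_ax_a\|^2}{\lambda_a}=\sum_a\frac1{\lambda_a}\int\|b_a-\lambda_a\tilde x_a\|^2d\pi_a\ge\sum_a\omega_a\rho_a^2\int e_a^2\,d\pi_a .\tag{5}$$

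The polynomial $q(\lambda)=1-\lambda f_0^x(\lambda)$ has degree at most $T+1$, so Lemma 3.1 gives $\int|q|\,d\omega\ge e^{-1/2}$. Since $q=(1-\lambda/\lambda_a)+(\lambda/\lambda_a)e_a$, we have $|q|\le u+(1+u)|e_a|$ on the support of $\pi_a$. Consequently
$$\sum_a\omega_a\int|e_a|\,d\pi_a\ge\frac12 .$$
By the Cauchy–Schwarz inequality, (4) and (5), it follows that $1/4\le8\cdot2\Phi_A(x)$. That is, $\Phi_A(x)\ge\Phi_A(0)/32$.

The method therefore fails with probability at least $3/4$. Hence $\mathcal T+1>2^{h-5}$, which implies the theorem. ∎

The proof does not use how the coefficients in V1 are chosen. It applies even if they are computed from full knowledge of $A$, $b$ and all past errors.

## 4 A Multilevel Algorithm

In this section we prove Theorem 2.2. The algorithm solves systems with the matrices $A_\sigma:=A+\sigma I$ for a decreasing sequence of shifts, using each matrix to precondition the next. All levels share one random block, which is never modified. Subsection 4.1 proves the interpolation property of this block. Subsection 4.2 describes the passage from one shift to the next, and Subsection 4.3 chooses the shifts.

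We assume the hypotheses of Theorem 2.2 and put
$$s=\lfloor m/4\rfloor,\qquad K=sp,\qquad\eta=e^{-0.9p}.$$
The block is $G=[g_1,\dots,g_{3s}]$, the initial contents of $3s$ registers. Let $L$ be the power of two with $\ell\le L<2\ell$. All shifts lie in $[0,e^L]$.

We call a quantity *moderate* if it is bounded by a fixed polynomial in $n$, $p$ and $e^\ell$. Only finitely many such polynomials occur below. Since $p\ge C(\ell+\log n)\ge2C$, we may take $C$ so large that each of them is at most $e^{p/100}$.

### 4.1 Interpolation with a Random Block

A scalar polynomial that equals 1 at the origin and vanishes at $k$ points of $[\theta,1]$ may need coefficients of size about $\theta^{-k}$. A random block reduces the exponent to about $k/s$, however the points are clustered. The proof uses the elementary factors of tangential interpolation theory (see [3]).

**Lemma 4.1** *Let $0<\theta\le\mu_1\le\dots\le\mu_k\le1$ and $\zeta>0$. Let $\hat g_1,\dots,\hat g_k$ be independent standard Gaussian vectors in $\mathbb R^{3s}$. With probability at least $1-k\zeta$, the following holds for all $\hat v\in[-1,1]^k$ simultaneously. There are a scalar polynomial $q$ and an $\mathbb R^{3s}$-valued polynomial $Q$, both of degree at most $k$, such that $q(0)=1$, $Q(0)=0$ and*
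$$\hat v_iq(\mu_i)+\hat g_i^TQ(\mu_i)=0\qquad(1\le i\le k).\tag{6}$$
*On the unit disc they satisfy*
$$|q|\le(2/\theta)^{k/s},\qquad\|Q\|\le\frac{k}{\zeta\theta}(2/\theta)^{k/s}.$$

**Proof:** Let $\psi(\xi)=\prod(\xi-\mu_j)$, the product being over the multiples $j$ of $s$ with $1\le j\le k$. Put $q=\psi/\psi(0)$. Since $|\psi(0)|\ge\theta^{k/s}$, the bound on $q$ holds.

Fix $i$, and let $F_i=\{j:|j-i|\ge s\}$. Round each $j\in F_i$ in the direction of $i$ to a multiple $j'$ of $s$. Then $j'$ stays on the same side of $i$ as $j$, and $|\mu_i-\mu_j|\ge|\mu_i-\mu_{j'}|$. Each $j'$ arises at most $s$ times, and all the distances are at most 1. Therefore
$$\prod_{j\in F_i}|\mu_i-\mu_j|\ge|\psi(\mu_i)|^s.\tag{7}$$

Choose a $3s\times s$ matrix $V$ with orthonormal columns that are orthogonal to the at most $2s-2$ vectors $\hat g_j$ with $0<|j-i|<s$. Starting from $\Theta(\xi)=I_s$, process the indices $j\in F_i$ in turn. For each, take a rank-one orthogonal projector $\Pi$ whose range contains $\Theta(\mu_j)^TV^T\hat g_j$, and replace $\Theta(\xi)$ by
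$$\Theta(\xi)\left(I-\Pi+\frac{\xi-\mu_j}2\,\Pi\right).$$
This creates the relation $\hat g_j^TV\Theta(\mu_j)=0$ and preserves the earlier ones.

Each factor has norm at most 1 on the unit disc, and its determinant is $(\xi-\mu_j)/2$. By (7), the final matrix satisfies
$$\|\Theta(\mu_i)\|\ge|\det\Theta(\mu_i)|^{1/s}\ge2^{-k/s}|\psi(\mu_i)| .$$
Let $P_i(\xi)=V\Theta(\xi)e$, where $e$ is a real unit vector at which $\Theta(\mu_i)$ attains its norm. Then $P_i$ has degree at most $k-1$ and norm at most 1 on the unit disc. Also $\hat g_j^TP_i(\mu_j)=0$ for every $j\ne i$.

The construction of $P_i$ does not involve $\hat g_i$. Hence, except with probability at most $\zeta$,
$$|\hat g_i^TP_i(\mu_i)|\ge\zeta\|P_i(\mu_i)\|\ge\zeta2^{-k/s}|\psi(\mu_i)| .$$
Suppose that this holds for every $i$, and define
$$Q(\xi)=-\sum_{i:\ \psi(\mu_i)\ne0}\hat v_i\,q(\mu_i)\,\frac{\xi}{\mu_i}\,\frac{P_i(\xi)}{\hat g_i^TP_i(\mu_i)} .$$
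Then (6) holds. On the unit disc each term has norm at most $(2/\theta)^{k/s}/(\zeta\theta)$. ∎

### 4.2 From One Shift to the Next

A *window* is an interval $[t,t']\subseteq[0,L]$ with integer endpoints and width $w=t'-t\ge1$. With it we associate $\sigma=e^t$, $\sigma'=e^{t'}$, $\theta=e^{-w}$ and
$$M=A_\sigma A_{\sigma'}^{-1}=I-(\sigma'-\sigma)A_{\sigma'}^{-1}.\tag{8}$$
The matrix $M$ is symmetric, and its eigenvalues $\mu=(\lambda+\sigma)/(\lambda+\sigma')$ lie in $[\theta,1]$.

**Definition 2** A window is *admissible* if $w=1$, or if there is a margin $\delta\in[1,w]$ such that
$$E:=\frac{kw}s+\ell+\log n\ \le\ \frac\delta w\cdot\frac p{400},\tag{9}$$
where $k$ is the number of eigenvalues $\lambda$ of $A$ with $t-\delta\le\log\lambda<t'+w$.

Given a window and a vector $z_0$, write $z_j=g_j$ for $1\le j\le3s$, and let
$$F(c)=\Big\|z_0+\sum_{i=1}^K\sum_{j=0}^{3s}c_{ij}M^iz_j\Big\|^2 .$$

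**Lemma 4.2** *Fix a partition of $[0,L]$ into admissible windows. With probability at least $3/4$, we have $\|G\|_F\le5n$ and the following property. For every window of the partition and every $z_0$ with $\|z_0\|\le1$, there is a $c^*$ such that $F(c^*)\le1/100$ and $|c^*_{ij}|\le e^{p/10}$ for all $i,j$.*

**Proof:** Since $\mathbb E\|G\|_F^2\le3n^2$, the bound on $\|G\|_F$ fails with probability at most $1/8$. For a window with $w=1$, the vector $(I-M)^6z_0$ has the required form and has norm at most $(1-1/e)^6<1/10$.

For the other windows, work in a fixed orthonormal eigenbasis of $A$. In this basis the rows of $G$ are independent standard Gaussian vectors. Apply Lemma 4.1, with $\zeta=1/(16\ell n)$, to the $k$ eigenvalues of $M$ counted in Definition 2. There are fewer than $2\ell$ windows, so the total probability of failure is at most $1/8$.

Assume that no failure occurs, and fix a window and $z_0$. Let $q$ and $Q$ correspond to the components of $z_0$ along the $k$ counted eigenvectors. On the unit disc, both are bounded by
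$$\Gamma=16\ell n^2e^{w+2kw/s}.$$
Since $w\le2\ell$ and $\ell\ge2$, we have $60n\Gamma\le e^{6E}$. Put $a=\lceil6E/\delta\rceil$, which is at most $8E/\delta$ because $\delta\le2E$. Define
$$\phi(\xi)=\big[(1-\xi/\theta)(1-\xi)^2\big]^a .$$

Consider an eigenvalue $\lambda$ that was not counted. If $\log\lambda<t-\delta$, then $0\le\mu/\theta-1\le\lambda/\sigma\le e^{-\delta}$. If $\log\lambda\ge t'+w$, then $1-\mu\le\theta$ and $|1-\mu/\theta|\le1/\theta$. In both cases $|\phi(\mu)|\le e^{-a\delta}\le e^{-6E}$.

By (6), the vector
$$r=\phi(M)\Big(q(M)z_0+\sum_{j=1}^{3s}Q_j(M)g_j\Big)$$
has no component along the counted eigenvectors. Hence
$$\|r\|\le e^{-6E}\,\Gamma\,(1+\|G\|_F)\le1/10 .$$

By (9), the polynomials $\phi q$ and $\phi Q_j$ have degree at most $3a+k\le25sE\le K$. On the unit disc they are bounded by
$$e^{4wa}\Gamma\le e^{38Ew/\delta}\le e^{p/10},$$
and by Cauchy's estimate so are their coefficients. Finally, $\phi q$ has constant term 1 and each $\phi Q_j$ has constant term 0. Their remaining coefficients form $c^*$. ∎

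The event in Lemma 4.2 covers all $z_0$ at once. We may therefore use it for vectors that depend on $G$ and on the errors.

**Definition 3** A *$\tau$-solver* for $A_\sigma$ is a procedure that, given any stored vector $v$, leaves $v$ intact and returns $x$ with $\|v-A_\sigma x\|\le\tau\|v\|$, whatever the errors.

The next lemma is ordinary iterative refinement. It prevents the loss of accuracy from accumulating over the levels.

**Lemma 4.3** *A $(2/3)$-solver for $A_\sigma$ yields an $\eta$-solver that uses $3p$ calls to it, $3p$ further products and $O(1)$ further registers.*

**Proof:** Start from $x=0$. Repeat the following $3p$ times: compute the residual, apply the given solver to it, and add the result to $x$.

Let $r=v-A_\sigma x$ be the exact residual. While $\|r\|\le\|v\|$, we have $\|x\|\le2\|v\|$, because $A_\sigma\succeq I$. The computed residual then differs from $r$ by a moderate multiple of $u\|v\|$, and the correction has norm at most $2\|v\|$. Since $\|A_\sigma\|$ is moderate, the new exact residual satisfies
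$$\|r_{\rm new}\|\le\tfrac23\|r\|+e^{-0.99p}\|v\| .$$
The condition $\|r\|\le\|v\|$ therefore persists. At the end, $\|r\|\le\big((2/3)^{3p}+3e^{-0.99p}\big)\|v\|\le\eta\|v\|$. ∎

We now describe the step across one window. The function $F(c)$ depends on the vectors only through the moments $z_{j'}^TM^iz_j$ with $0\le i\le2K$. These can be computed without storing a Krylov basis.

**Algorithm STEP**

**Start:** Given $v$, a window, and a solver $\mathcal S'$ for $A_{\sigma'}$. Products with $M$ are formed from (8) using $\mathcal S'$.

1. Compute $v^Tv$. If it is zero, return 0. Otherwise rescale $v$ to a vector $z_0$ with $0.9\le\|z_0\|\le1$.
2. **For** $j=0,\dots,3s$, generate $M^iz_j$ for $i=0,\dots,2K$, keeping only the latest vector. Record its inner products with $z_0,\dots,z_{3s}$.
3. Form $\tilde F$ by substituting the recorded moments into $F$. Let $c$ minimize $\tilde F(c)+e^{-p/4}\|c\|^2$. If there is no unique minimizer, take $c=0$.
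4. Generate the sequences again and accumulate $y=-\sum_{i,j}c_{ij}M^{i-1}z_j$.
5. Apply $\mathcal S'$ to $y$, undo the scaling of step 1, and return the result.

The algorithm makes at most $3K(3s+1)+1\le13s^2p$ calls to $\mathcal S'$. Apart from $G$ and the registers of $\mathcal S'$, it uses $O(1)$ registers.

**Lemma 4.4** *Assume the event of Lemma 4.2, and consider a window of that partition. If $\mathcal S'$ is an $\eta$-solver for $A_{\sigma'}$, then Algorithm STEP is a $(2/3)$-solver for $A_\sigma$.*

**Proof:** Since $(\sigma'-\sigma)\|A_{\sigma'}^{-1}\|\le1$, each product $Mz$ is formed with error at most $2\eta\|z\|$. As $\|M\|\le1$, the computed $M^iz_j$ has error at most
$$\big((1+2\eta)^i-1\big)\|z_j\|\le8K\eta\|z_j\| .$$
Thus every moment is recorded with an error that is a moderate multiple of $\eta$. The number of unknowns is moderate too, so
$$|\tilde F(c)-F(c)|\le e^{-0.89p}(1+\|c\|^2)\quad\text{for all }c.\tag{10}$$
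In particular, the quadratic in step 3 is strictly convex.

The vector $c^*$ of Lemma 4.2 satisfies $\|c^*\|^2\le e^{0.21p}$. By (10), the objective in step 3 is at most $1/50$ at $c^*$. Using (10) again, the minimizer satisfies
$$F(c)+\tfrac12e^{-p/4}\|c\|^2\le1/25 .$$
Hence $\|c\|\le e^{p/8}$, and the exact vector $y$ of step 4 satisfies $\|z_0-My\|=\sqrt{F(c)}\le1/5$. It follows that $\|y\|\le2/\theta$ is moderate.

The computed vector $\tilde y$ differs from $y$ by a moderate multiple of $\eta e^{p/8}$. In step 5, $\mathcal S'$ returns $x$ with $A_{\sigma'}x=\tilde y-d$, where $\|d\|\le\eta\|\tilde y\|$. Therefore
$$\|z_0-A_\sigma x\|=\|z_0-M(\tilde y-d)\|\le\tfrac15+\|\tilde y-y\|+\|d\|\le\tfrac14 .$$
The two rescalings change the relative residual by a moderate multiple of $u$. Since $\|z_0\|\ge0.9$, the final relative residual is below $2/3$. ∎

### 4.3 Choosing the Shifts

The determinant enters the upper bound only through the following count.

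**Lemma 4.5** *In either case of Theorem 2.2, for every $A\in\mathcal A(n,D,\ell)$ the interval $[0,L]$ has a partition into at most $C_1h$ admissible windows. Here $C_1$ is an absolute constant that does not depend on $C$.*

**Proof:** (a) For a dyadic window $[iw,(i+1)w]$, take $\delta=w$. Then $k$ counts the eigenvalues with $(i-1)w\le\log\lambda<(i+2)w$. Starting from $[0,L]$, bisect a window whenever $w\ge2$ and $kw>sp/800$. Since $\ell+\log n\le p/800$, every window that remains is admissible.

Suppose that $N$ windows of a given width $w$ are bisected, with indices $i_1<\dots<i_N$ and counts $k_1,\dots,k_N$. Each eigenvalue is counted by at most three of them, and $i_j\ge j-1$. Writing $y_+=\max\{y,0\}$, we obtain
$$3D\ge\sum_{j=1}^Nk_j\,(i_j-1)_+\,w\ge\frac{sp}{800}\sum_{j=1}^N(j-2)_+\ge\frac{sp}{1600}(N-2)_+^2 .$$
Thus $N\le2+70\sqrt{D/(sp)}$. There are $\log_2L$ possible widths, and each bisection adds one window. The partition therefore has at most
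$$\min\Big\{L,\ 1+\big(2+70\sqrt{D/(sp)}\big)\log_2L\Big\}=O\big((1+H)\log\ell\big)$$
windows, where we used $s\ge m/8$.

(b) Use the endpoints $0,1,2,2\Delta,2\Delta^2,\dots$, truncated at $L$. There are at most $3+\log\ell/\log\Delta$ windows, and the first two have width 1. For any other window, take $\delta=\min\{w,t/2\}$. Then $w\le\Delta t$, $w/\delta\le2\Delta$ and $k\le2D/t$. Hence
$$\frac{Ew}\delta\le2\Delta\Big(\frac{2\Delta D}s+\ell+\log n\Big)\le\frac p{400}$$
when $C$ is large enough. ∎

In case (a) the partition depends on the unknown spectrum. There are few enough candidates that we can try all of them.

**Algorithm MULTILEVEL**

**Start:** Given $b$, the block $G$, and the parameters of Theorem 2.2.

**For** each sequence of integers $0=t_0<\dots<t_J=L$ with $J\le C_1h$ **do**

1. Let $\mathcal S_J$ be the refinement (Lemma 4.3) of the map $v\mapsto v/(2e^L)$, for the matrix $A+e^LI$.
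2. For $j=J-1,\dots,0$, let $\mathcal S_j$ be the refinement of Algorithm STEP for the window $[t_j,t_{j+1}]$, with $\mathcal S'=\mathcal S_{j+1}$.
3. Compute $x$ by refinement for $Ax=b$, using $\mathcal S_0$ as the inner solver.
4. If the computed norm of $b-Ax$ is at most $2\eta$ times the computed norm of $b$, return $x$.

end (for). If no candidate is accepted, return 0.

**Proof of Theorem 2.2:** Fix the partition given by Lemma 4.5, and assume the event of Lemma 4.2, which has probability at least $3/4$.

Consider the pass that uses this partition. The map in step 1 is a $(2/3)$-solver, because $\|I-(A+e^LI)/(2e^L)\|\le1/2$. By Lemmas 4.3 and 4.4 and induction, each $\mathcal S_j$ is an $\eta$-solver for $A+e^{t_j}I$. If $z$ is the output of $\mathcal S_0$ on input $v$, then
$$\|v-Az\|\le\eta\|v\|+\|z\|\le\Big(\eta+\frac{1+\eta}2\Big)\|v\| .$$
So $\mathcal S_0$ is a $(2/3)$-solver for $A$, and step 3 gives $\|b-Ax\|\le\eta\|b\|$.

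Next consider the test in step 4, in any pass, and let $r=b-Ax$. Since $\|x\|\le\|b\|+\|r\|$, the computed residual differs from $r$ by a moderate multiple of $u(\|b\|+\|r\|)$. The test therefore accepts whenever $\|r\|\le\eta\|b\|$, and accepts only if $\|r\|\le3\eta\|b\|$. Hence some candidate is returned, and it satisfies
$$\Phi_A(x)\le\tfrac12\|r\|^2\le9\eta^2e^\ell\,\Phi_A(0)\le e^{-p}\,\Phi_A(0).$$

It remains to count resources. Each level needs $O(1)$ registers besides the shared block. The total is $3s+O(h)$, which is at most $m$ because $m\ge Ch$.

Let $N_j$ bound the number of products in one call to $\mathcal S_j$. For every candidate partition we may take $N_J=3p$ and
$$N_j=3p\,(1+13s^2p\,N_{j+1}).$$
One pass therefore uses $(mp)^{O(h)}$ products. There are at most $L^{C_1h}\le p^{C_1h}$ passes, so the total is at most $(mp)^{Ch}$ when $C$ is large enough. ∎

## 5 Concluding Remarks

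In [11], $\log\det A$ bounds the number of updates to one particular preconditioner. Our results show that it also measures an intrinsic requirement of the problem in the model of Definition 1. A method with a polynomial iteration count must make storage times precision about this large, and in the regime of Corollary 2.3 either resource can replace the other.

Two gaps remain between our bounds. The exponents differ by a factor $O(\log\ell\log(mp))$. In addition, the recursion needs a few registers per level, so we have not shown that Theorem 2.1 is sharp when $m$ is smaller than the depth $h$.

The lower bound concerns worst-case errors. It limits what can be proved from bounds on their size, but it does not assert that a particular rounding rule produces them. It would be interesting to extend it to independent random errors, and to methods that may draw fresh random vectors during the run. Finally, Algorithm MULTILEVEL was designed to establish the trade-off, and we make no claim about its practical speed. We do not know whether a block version of the adaptive CG method of [11] attains the same bound.
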